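# A Critical Depth for Efficient Estimation Under the High-Dimensional Nonlinear Graph Convolutional Regression Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph convolutional regression models the class of a node through features averaged over $M$ convolution layers. Existing high-dimensional theory requires the log odds to be linear in these features. For a nonlinear link the main obstacle is computational. With independent samples and a symmetric link, estimating an $s$-sparse direction in $\mathbb R^d$ is a sparse phase retrieval problem. About $s\log d$ samples determine the direction, but efficient algorithms are believed to need $\min(s^2,d)$. We show that graph convolution closes this gap at an explicit depth. Let $J$ be the variance of the conditional second moment of the index given the label, and let $\mathrm{Cat}_M$ be the $M$th Catalan number. If $J(\mathrm{Cat}_{2M}/\mathrm{Cat}_M^2-1)>1$, a polynomial-time estimator has squared error $O(s\log(ed/s)/n)$ on Erdős–Rényi graphs with $n$ nodes and superlogarithmic degree. Under the reverse inequality we prove, for dense graphs, that the barrier $\min(s^2,d)$ persists for low-degree polynomials. A source network above the critical depth also removes the barrier for a target network below it.

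## 1 Introduction

In many node classification problems, such as labelling genes or documents, the features outnumber the labelled nodes. Chen et al. [1] proposed the graph convolutional regression (GCR) model for this setting. Following [2], it propagates the features through $M$ linear convolution layers and applies a sparse logistic regression. For one layer on an Erdős–Rényi (ER) graph, they proved that the lasso has squared error $O(s\log d/n)$, and they built a transfer learning method on the model. They left nonlinear links as an open direction.

Nonlinear links raise a new difficulty. If a class is determined by the magnitude of the index rather than its sign, the label is uncorrelated with every feature. For independent samples, known efficient methods then need roughly the square of the statistically necessary sample size. We ask whether a network changes this. Three lines of work bear on the question.

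First, statistical theory for graph convolution [1, 3, 4] bounds the estimation error in spite of the dependence between nodes, and [5] studies the value of depth in a message-passing classifier. These works concern accuracy rather than computational barriers. Second, random-walk samples [6, 7] and randomly shifted inputs [8] can make hard functions learnable. Those methods use strongly correlated pairs of samples or a nonzero mean. In our model the samples are centered and nearly uncorrelated in pairs. Third, sparse phase retrieval is easy if one may *design* the measurement matrix as the product of a tall phase retrieval matrix and a compressed sensing matrix, since the two factors can be inverted in turn [9, 10].

We take the two-stage idea from the third line. The GCR design is also a product, of a propagation matrix and a feature matrix. Here the first factor is square and is imposed by the graph, and it cannot be inverted accurately from the labels. We determine when it can be inverted well enough. Our results are as follows.

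1. Above an explicit critical depth, a polynomial-time estimator attains the rate of the linear GCR model (Theorem 1). This covers sparse and dense graphs, several classes, and partial labelling.
2. On dense graphs this depth is sharp for low-degree polynomials, including those that use the features and labels jointly (Theorem 2).
3. A source above the critical depth gives the same rate on a target below it, provided the two coefficient vectors have constant correlation (Proposition 3).

## 2 Nonlinear Graph Convolutional Regression Model

Let $A$ be the adjacency matrix of an ER graph with $n$ nodes and edge probability $p$. Let $\tilde D$ be the degree matrix of $A+I$. We consider two propagation matrices,
$$S=\tilde D^{-1/2}(A+I)\tilde D^{-1/2},\qquad W=\frac{A-\mathbb EA}{\sqrt{np(1-p)}} .$$
The *standard* convolution $S$ is the one in [1, 2]. The *centered* convolution $W$ removes the constant direction that causes oversmoothing, as in [11].

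### 2.1 Related Work: Sparse Phase Retrieval

For independent Gaussian samples, thresholded spectral methods recover a sparse direction from $O(s^2\log d)$ observations [12, 13]. Reductions, low-degree bounds and statistical query bounds indicate that the exponent two cannot be improved [14, 15, 16]. See [17] for general links without sparsity.

Without sparsity, the threshold for finding an estimate correlated with the signal was identified in [18] for Gaussian designs. For rotationally invariant designs it was derived by statistical physics methods in [19, 20], and spectral estimators are analysed rigorously in [21, 22]. Our threshold is the formula of [19] evaluated at the spectrum of $W^M$, and the operator in (2) below is a power of the linearized message-passing operator of [20]. What is new is that this threshold separates the sample sizes $s\log d$ and $\min(s^2,d)$, and that it can be attained on sparse graphs, which have no rotational invariance.

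### 2.2 High-Dimensional Model With a Nonlinear Link

Let $B$ be $S^M$ or $W^M$ with each row rescaled to unit length. The rescaling plays the role of the factor $1/\sqrt{np}$ in [1]. Given $A$ and the features $X\in\mathbb R^{n\times d}$, the labels are independent, with
$$\mathbb P(Y_i=c\mid A,X)=\pi_c\big((BX\beta)_i\big),\qquad c=1,\dots,C. \tag{1}$$
Here $\beta$ is a unit vector with at most $s$ nonzero entries, and $d\ge2$. The link $\pi$ may be even, so we use the loss $\ell(\hat\beta,\beta)=\min_\pm\|\hat\beta\pm\beta\|^2$.

Two numbers govern the problem. For $z\sim N(0,1)$ and a label $Y$ drawn from $\pi(z)$, put
$$\theta(c)=\mathbb E[z^2-1\mid Y=c],\qquad J=\mathbb E\,\theta(Y)^2\le2,\qquad \nu_M=\frac{\mathrm{Cat}_{2M}}{\mathrm{Cat}_M^2}-1 .$$
The Catalan numbers are the even moments of the semicircle law, so $\nu_M$ is the limiting variance of the eigenvalues of $W^{2M}/\mathrm{Cat}_M$. It increases with $M$, starting at $1,\ 2.5,\ 4.28$, and $\nu_M\sim\sqrt{\pi/8}\,M^{3/2}$. The **critical depth** is the least $M$ with $J\nu_M>1$. It is finite whenever $J>0$.

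## 3 Estimation and Transfer Learning

### 3.1 Estimation on a Single Network

The estimator uses $p,M,s$ and the $C$ numbers $\theta(c)$. It also has constants $t,\varepsilon,K_1,r_1$, which depend only on $M$ and $\pi$ and are fixed in Appendix B.

**Label propagation.** Put
$$H=W^M/\sqrt{\mathrm{Cat}_M},\quad \Theta=\mathrm{diag}(\theta(Y_i)),\quad T=\big((H^2-I)\Theta\big)^t,\quad \lambda=(J\nu_M)^t. \tag{2}$$
The operator $T$ amplifies the hidden index vector by a factor of at least about $\lambda$. It amplifies a typical vector only by about $\sqrt\lambda$.

**Index estimation.** Let $\mathcal W$ be the set of words of length at most $(2M+1)t$ in the letters $W,\Theta$, including the empty word. We identify a word with the corresponding matrix product. Let $\hat\Xi$ minimize $\|\Xi\|_F$ over positive semidefinite matrices satisfying
$$\operatorname{tr}\Xi\le2n,\qquad \operatorname{tr}(T\Xi T^\top)\ge\frac{\lambda^2n}{2},\qquad \sum_{w\in\mathcal W}\sum_{i=1}^n\big((w\Xi w^\top)_{ii}-K_1\big)_+\le\varepsilon n. \tag{3}$$
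This convex program does not involve the features. Its last constraint excludes vectors whose propagation concentrates on a few nodes. Minimum-norm solutions were used in [23], and related relaxations for block models appear in [24].

**Coefficient estimation.** Let $v_1,\dots,v_{r_1}$ be the leading unit eigenvectors of $\hat\Xi$. Write $[u]_s$ for the vector that keeps the $s$ entries of $u$ of largest magnitude. Among the vectors $[X^\top Hv_j]_s$, take the longest and normalize it. This is $\hat\beta$.

### 3.2 Transfer to a Shallow Target

Suppose that a source network supplies a unit vector $v$, for instance by the procedure above. From the target data, form
$$\Gamma=X^\top B^\top\Theta BX-\operatorname{tr}(\Theta)I_d,\qquad \hat\beta_{\rm tr}=[\Gamma v]_s\big/\big\|[\Gamma v]_s\big\| .$$

## 4 Theoretical Properties

The depth $M$ and the link are fixed, and $n\to\infty$. The parameters $d,s,p$ may vary with $n$. The letter $K$ denotes constants depending only on $M$ and $\pi$. The following assumptions are in force throughout.

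**Assumption 1 (Features).** The entries of $X$ are independent $N(0,1)$ variables, independent of $A$.

**Assumption 2 (Network connectivity).** We have $p\le1/2$ and $np/\log n\to\infty$. For the standard convolution, also $(np)^M=o(n)$.

**Assumption 3 (Link).** Each $\pi_c$ is continuous, and $\mu_c=\mathbb E\pi_c(z)>0$.

Under Assumption 1, each node taken alone has exactly the law of one sample from the Gaussian single-index model. Any gain therefore comes from the dependence between nodes. The degree condition in Assumption 2 is that of [1]. The extra condition says that $S^M$ has not yet collapsed onto its leading eigenvector.

**Theorem 1.** *If $J\nu_M>1$, then $\hat\beta$ is computable in polynomial time and*
$$\ell(\hat\beta,\beta)\le K\,\frac{s\log(ed/s)}{n}$$
*with probability at least $1-1/d-o(1)$. The $o(1)$ term does not depend on $\beta$, $s$ or $d$.*

The labels carry at most $n\log C$ nats. By Fano's inequality, no estimator is accurate with fewer than a constant times $s\log(d/s)$ nodes, so Theorem 1 leaves no computational gap. The main difficulty in its proof is that $\Theta$ depends on the graph. We handle this with a bound that holds for all label vectors with typical class frequencies at once (Lemma 2).

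For the converse we use the low-degree framework [25], conditionally on $A$. Under $\mathbb P$, the data follow (1), with $\beta$ uniform among vectors having $s$ nonzero entries $\pm s^{-1/2}$. Under $\mathbb Q$, the labels are i.i.d. with law $\mu$ and independent of $X$. Define
$$\mathrm{Adv}_L=\sup_f\frac{\mathbb E_{\mathbb P}f}{(\mathbb E_{\mathbb Q}f^2)^{1/2}},\qquad \kappa=\min(s^2,d).$$
The supremum is over polynomials of degree at most $L$ in $X$ and the one-hot labels, with coefficients depending arbitrarily on $A$. Boundedness of $\mathrm{Adv}_L$ for some $L\gg\log(nd)$ is the standard evidence that no polynomial-time test has vanishing error.

**Theorem 2.** *Consider the centered convolution with $p\ge n^{-a}$, where $a=10^{-4}$. Suppose that $\mathbb E[z\mid Y]=0$ and $J\nu_M<1$. If $L\le n^a$ and $n\le\kappa/L^2$, then $\mathrm{Adv}_L$ is bounded in probability over $A$.*

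The next result shows that $\kappa$ is the right order below the critical depth, up to logarithms, and that transfer removes the barrier.

**Proposition 3.** *Consider the centered convolution at any depth, with $J>0$. Each of the following holds with probability at least $1-1/d-o(1)$.*

*(i) A polynomial-time estimator has loss at most $K\min(s^2\log d,\,d)/n$.*

*(ii) If $v$ is independent of the target data and $\langle v,\beta\rangle^2\ge\alpha$, then $\ell(\hat\beta_{\rm tr},\beta)\le Ks\log(ed/s)/(\alpha n)$.*

By Theorem 1, a source above its critical depth supplies such a $v$ from $Ks\log(ed/s)/\alpha$ nodes, provided its $s$-sparse coefficient satisfies $\langle\beta^{(1)},\beta\rangle^2\ge4\alpha$. The $\ell_1$ shift between the domains may be of order $\sqrt s$. Warm starts from transfer were studied for independent samples in [26].

Shallow models can also be hard on sparse graphs. Define $\mathrm{Adv}'_L$ like $\mathrm{Adv}_L$, with two changes: the null keeps the true law of $Y$ given $A$, still independent of $X$, and $f$ may depend arbitrarily on $Y$.

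**Proposition 4.** *Consider the centered convolution at any density allowed by Assumption 2. Suppose that each $\pi_c$ is even, positive and $C^2$, with $(\log\pi_c)''\le10^{-M}/2$. If $n\le\kappa/L^2$, then $\mathrm{Adv}'_L=O(1)$ with probability tending to one.*

**Remark 1 (Example).** Let $C=2$ and $\pi_1(z)=e^{-z^2/2}$. Then $J=(1+\sqrt2)/4\approx0.60$. One layer falls under Theorem 2, and two layers fall under Theorem 1.

**Remark 2 (Partial labels).** If each label is observed independently with probability $\varrho$, treat "unobserved" as another class. This replaces $J$ by $\varrho J$. As $\varrho\to0$, the critical depth is asymptotic to $2\pi^{-1/3}(\varrho J)^{-2/3}$.

**Remark 3 (Other links).** If $\mathbb E[z\mid Y]\ne0$, replace the $v_j$ by the normalized vector with entries $\mathbb E[z\mid Y=Y_i]$. The last step of Appendix B then gives the rate of Theorem 1 at every depth. For dense graphs, this remark and the two theorems cover every link and depth with $J\nu_M\ne1$.

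**Remark 4 (Testing and estimation).** When $J>0$ and $n\gg s\log d$, a consistent sparse estimator yields a test with vanishing error. The statistic $\hat\beta^\top\Gamma\hat\beta/n$ tends to $J$ under $\mathbb P$. Under $\mathbb Q$, it tends to zero uniformly over sparse unit vectors, by the Hanson–Wright inequality and a net. Theorem 2 is thus evidence against efficient estimation as well.

## 5 Discussion

Network dependence can remove the quadratic barrier of sparse phase retrieval, and on dense graphs it does so exactly when $J\nu_M$ exceeds one. Here the depth is a property of the mechanism generating the labels, as in [1]. Applying extra layers to data from a shallow model does not have this effect.

Several questions remain. First, the lower bounds concern low-degree polynomials rather than all efficient algorithms. Second, the threshold is proved sharp only for dense graphs. For sparse graphs, Proposition 4 shows that a transition occurs for weak links but does not locate it. Third, the case $J\nu_M=1$ is open. Finally, we assume isotropic Gaussian features, one index shared by all classes, and known values $\theta(c)$.

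# Appendix

## A Notation Table

| Notation | Description |
|---|---|
| $g=X\beta$ | standard normal vector, independent of $A$ |
| $\mathbf z=Hg$ | index vector before row rescaling |
| $R=BB^\top$ | correlation matrix of the indices |
| $\nu$ | abbreviation of $\nu_M$ |
| w.h.p. | with probability tending to one |

Matrix norms without a subscript are operator norms. By [27, Corollary 3.12 and Remark 3.13], $\mathbb P(\|W\|>3)\le ne^{-cnp}$ for an absolute $c>0$, which is summable in $n$. W.h.p. all degrees are $(1+o(1))np$, so $(W^{2M})_{ii}\ge((W^2)_{ii})^M=1+o(1)$ uniformly in $i$. For the centered convolution it follows that $\|R\|\le10^M$ w.h.p.

## B Proof of Theorem 1

Let $\mathsf s$ be a standard semicircular variable, and let $\mathsf b$ be free from it with the law of $\theta(Y)$. Put $\mathsf a=\mathsf s^{2M}/\mathrm{Cat}_M-1$. Both $\mathsf a$ and $\mathsf b$ are centered, with variances $\nu$ and $J$. The product of two free centered elements has spectral radius equal to the product of their $L^2$ norms [28, Proposition 4.1], which here is $\sqrt{J\nu}$. Since $J\nu>1$, we can fix $t$ such that
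$$\|(\mathsf{ab})^t\|<\lambda/8. \tag{4}$$

We use two lemmas, proved in Appendix C.

**Lemma 1.** *In probability, $\|\mathbf z\|^2/n\to1$, $\langle\mathbf z,T\mathbf z\rangle/n\to\lambda$, and the class frequencies tend to $\mu$. For each word $w$, the empirical law of the entries of $w\mathbf z$ converges in the Wasserstein-2 metric to a law depending only on $w,M,\pi$.*

Call a labelling of a set $I\subseteq[n]$ *$\delta$-typical* if each class $c$ occurs between $(\mu_c-\delta)n$ and $(\mu_c+\delta)n$ times.

**Lemma 2.** *There are $\delta,\varepsilon\in(0,1)$ such that, with $r=\lceil1/\varepsilon\rceil$, the following holds w.h.p. for each fixed $K_2$. No $\delta/2$-typical labelling of $[n]$ and matrix $V\in\mathbb R^{n\times r}$ satisfy*
$$\|V\|^2\le4n,\qquad\|TV\|_F^2\ge\frac{\lambda^2rn}4,\qquad\sum_{w\in\mathcal W}\sum_{i,j}\big(|(wV)_{ij}|-K_2\big)_+^2\le12\varepsilon rn, \tag{5}$$
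*where $T$ and the words are formed from that labelling.*

Take $\varepsilon$ from Lemma 2. By Lemma 1, we can choose $K_1$ so that $\mathbf z\mathbf z^\top$ satisfies (3) w.h.p., with slack of order $n$ in each inequality.

**Every feasible matrix is large.** We claim that w.h.p. every feasible $\Xi$ has $\|\Xi\|_F\ge c_1n$, for a constant $c_1>0$. Suppose that $\|\Xi\|_F<c_1n$, and let $V$ have $r$ independent $N(0,\Xi)$ columns. For $N\sim N(0,1)$ and $\sigma\ge0$,
$$\mathbb E(\sigma|N|-K_2)_+^2\le2(\sigma^2-K_1)_++2\,\mathbb E(\sqrt{K_1}|N|-K_2)_+^2 .$$
For large $K_2$, the last sum in (5) therefore has mean at most $3\varepsilon rn$. The third inequality in (5) then holds with probability at least $3/4$.

For any two columns $x,x'$ of $V$, possibly equal, and any matrix $F$, we have $\operatorname{Var}(x^\top Fx')\le2\|F\|^2\|\Xi\|_F^2$. Apply this with $F=I$ and $F=T^\top T$. If $c_1$ is small, Chebyshev's inequality gives the first two inequalities in (5) with probability at least $3/4$. Some $V$ thus satisfies (5), contradicting Lemma 2.

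**The solution correlates with the index.** The minimum-norm point of a convex set containing $\mathbf z\mathbf z^\top$ satisfies
$$\mathbf z^\top\hat\Xi\,\mathbf z\ge\|\hat\Xi\|_F^2\ge c_1^2n^2 .$$
The eigenvalues after the first $r_1$ are at most $2n/r_1$, so they contribute at most $4n^2/r_1$. Take $r_1=\lceil8/c_1^2\rceil$. Since $\operatorname{tr}\hat\Xi\le2n$, some $j\le r_1$ has $\langle v_j,\mathbf z\rangle^2\ge c_1^2n/4$.

Thanks to the slack in (3), the ellipsoid method finds in polynomial time a feasible point whose squared norm is within $1$ of the optimum. That point is within distance $1$ of $\hat\Xi$, which changes only the constants.

**Regression on the features.** Write $X=g\beta^\top+G\Pi$, where $\Pi=I-\beta\beta^\top$ and $G$ is a standard Gaussian matrix independent of $(A,g,Y)$. Each $v_j$ is a function of $(A,Y)$. Hence
$$X^\top Hv_j=\langle v_j,\mathbf z\rangle\beta+\eta_j,\qquad \eta_j\mid(A,g,Y)\sim N(0,\|Hv_j\|^2\Pi).$$
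By Gaussian concentration and a union bound, with probability at least $1-1/d$ every restriction of every $\eta_j$ to $2s$ coordinates has norm at most $\Delta=K\sqrt{s\log(ed/s)}$. On this event,
$$\big\|[X^\top Hv_j]_s-\langle v_j,\mathbf z\rangle\beta\big\|\le2\Delta\qquad\text{for all }j\le r_1 .$$
The longest of these thresholded vectors has norm at least $c_1\sqrt n/2-2\Delta$. If $\Delta\le c_1\sqrt n/8$, normalizing gives $\ell(\hat\beta,\beta)\le(16\Delta)^2/(c_1^2n)$. Otherwise the same bound is trivial, since $\ell\le2$. ∎

## C Proof of Additional Lemmas

### C.1 Proof of Lemma 1

Write $Y_i=y((Bg)_i,U_i)$, where the $U_i$ are independent uniform variables and $y$ is the quantile map of $\pi$. By Assumption 3, $y$ is continuous almost everywhere.

**State evolution.** Start with independent $\bar g\sim N(0,1)$ and uniform $\bar U$, generating a $\sigma$-field $\mathcal F_0$. Map $L^2(\mathcal F_0)$ isometrically onto a space of fresh centered Gaussian variables, and adjoin these to obtain $\mathcal F_1$. Do the same with $L^2(\mathcal F_1)\ominus L^2(\mathcal F_0)$, and continue. This gives an isometry $\xi$ of $L^2(\mathcal F_\infty)$ whose range is jointly Gaussian and independent of $(\bar g,\bar U)$. Put $\bar W=\xi+\xi^*$.

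A *program* builds vectors from $g$ and $U$ by finitely many coordinatewise Lipschitz maps and multiplications by $W$. We use the state evolution theorem of [29] for generalized Wigner matrices, in the following form.

> The joint empirical law of the vectors in a program converges in Wasserstein-2 to the law obtained by running the program on $(\bar g,\bar U)$, with $\bar W$ in place of $W$.

Its hypotheses hold here: the off-diagonal entries are independent and centered with variance $1/n$, we have $n\mathbb E|W_{ij}|^k\to0$ for $k\ge3$, and almost surely $\|W\|\le3$ eventually. In the usual notation, $\xi u$ is the Gaussian iterate and $\xi^*u$ is the Onsager term, by Stein's lemma. A step with singular limiting covariance is, up to $o(\sqrt n)$, a linear combination of earlier steps and can be omitted.

**Comparison of $B$ and $H$.** If $\xi^*u=0$, then $u,\xi u,\xi^2u,\dots$ are orthogonal with equal norms, and $\bar W$ acts on them as the adjacency operator of a half-line. So for every polynomial $q$,
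$$q(\bar W)u\in\Big(\int q\,d\mathrm{sc}\Big)u+\operatorname{range}\xi, \tag{6}$$
where sc is the semicircle law. Put $\bar H=\bar W^M/\sqrt{\mathrm{Cat}_M}$. Since $\xi^*\bar g=0$, the variable $\bar z=\bar H\bar g$ is standard normal.

Let $H_1$ be the first row of $H$. By exchangeability and state evolution,
$$\mathbb Ee^{-x^2\|H_1\|^2/2}=\frac1n\sum_i\mathbb E\cos(x\mathbf z_i)\to e^{-x^2/2}\qquad\text{for all }x .$$
Thus $\|H_1\|\to1$ in probability. Since $\|H\|$ is bounded w.h.p., the centered convolution satisfies $\|B-H\|_F^2=o_P(n)$.

For the standard convolution, $p\to0$, and concentration of the degrees gives $\sqrt{np}\,S=W+E+F$. Here $\|E\|=o_P(1)$, and $F$ has rank one and norm $O_P(\sqrt{np})$. Expanding the $M$th power,
$$\|(\sqrt{np}\,S)^M-W^M\|_F^2=o_P(n)+O_P((np)^M)=o_P(n).$$
Rescaling the rows again gives $\|B-H\|_F^2=o_P(n)$. In both cases, $\|Bg-\mathbf z\|=o_P(\sqrt n)$.

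**Multiplication by $\Theta$.** Say that a vector $x$ *has limit* $\bar x$ if, for every $\eta>0$, some program output is w.h.p. within $\eta\sqrt n$ of $x$ and has its state evolution limit within $\eta$ of $\bar x$ in $L^2$. Vectors with limits converge jointly in Wasserstein-2. The property is preserved by Lipschitz maps and by $W$, and $Bg$ has limit $\bar z$.

Put $\bar\theta=\theta(y(\bar z,\bar U))$. The map $(z,u,x)\mapsto\theta(y(z,u))x$ is almost everywhere continuous and has linear growth. Approximate it by a Lipschitz map in $L^2$ of the limiting law. Wasserstein-2 convergence shows that the empirical approximation error tends to the population one. So if $x$ has limit $\bar x$, then $\Theta x$ has limit $\bar\theta\bar x$. This proves every assertion except the one about $\lambda$.

**The amplification factor.** Let $\mathcal G=\mathbb R\bar g\oplus\operatorname{range}\xi$, a Gaussian space independent of $\bar U$, and let $N=\bar H^2-1$. By (6), both $\bar z$ and $N\bar z$ lie in $\mathcal G$, and $\langle\bar z,N\bar z\rangle=\nu$.

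We have $\mathbb E\bar\theta=0$ and $\mathbb E\bar\theta\bar z^2=J$. Decomposing $x,x'\in\mathcal G$ along $\bar z$ therefore gives $\mathbb E[\bar\theta xx']=J\langle x,\bar z\rangle\langle x',\bar z\rangle$. Equivalently,
$$\bar\theta x=J\langle x,\bar z\rangle\bar z+u,\qquad u\perp\mathcal G .$$
In particular $\xi^*u=0$, so $Nu\in\mathcal G$ by (6). Also $\langle Nu,\bar z\rangle=\langle u,N\bar z\rangle=0$. Hence
$$N\bar\theta x\in\mathcal G,\qquad\langle N\bar\theta x,\bar z\rangle=J\nu\,\langle x,\bar z\rangle .$$
Iterating from $x=\bar z$ gives $\langle\bar z,(N\bar\theta)^t\bar z\rangle=\lambda$. ∎

### C.2 Proof of Lemma 2

We prove a robust version for Gaussian matrices and carry it to the graph by Lindeberg's method, as was done for semidefinite programs in [30]. Constants in $O(\cdot)$ depend only on $M,t,\pi$, and in particular not on $\varepsilon$ or $K_2$.

**Step 1: All labellings of a Gaussian matrix.** Let $W'$ be symmetric, with zero diagonal and independent $N(0,1/n)$ entries above it. For a labelled set $I$, let $T'_I$ be the operator in (2) formed from the principal submatrix $W'_I$ and that labelling.

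We use strong asymptotic freeness [31]: the norm of a polynomial in a GOE matrix and strongly convergent deterministic matrices converges to the norm of the same polynomial in free variables. Consequently, along any sequence of $o(1)$-typical labellings, $\|T'_I\|\to\|(\mathsf{ab})^t\|$ in probability. By (4) and a diagonal argument, there is $\delta>0$ such that, for large $n$ and every $\delta$-typical labelling,
$$\mathbb P\big(\|W'\|\le3,\ \|T'_I\|\le\lambda/8\big)\ge1/2 .$$

By Gaussian concentration, $W'$ is within Frobenius distance $x$ of this event with probability at least $1-e^{-nx^2/4}$. There are at most $(C+1)^n$ labelled sets, so a large constant $x$ works for all of them simultaneously. Polynomials are Lipschitz in Frobenius norm on matrices of bounded operator norm. Thus w.h.p., for every $\delta$-typical labelling,
$$T'_I=T_1+T_2,\qquad\|T_1\|\le\lambda/8,\qquad\|T_2\|_F=O(1). \tag{7}$$

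**Step 2: A finite optimization problem.** Put $\chi=\sqrt{\varepsilon rn}\ge\sqrt n$, and expand $T=\sum_wa_ww$. Suppose that (5) holds and $\|W\|\le3$. Round each entry of $wV$ to the nearest point of $\sqrt\varepsilon\,\mathbb Z\cap[-K_2-1,K_2+1]$, and call the result $V_w$. Then $\|V_w-wV\|_F=O(\chi)$. So for some $K_3=O(1)$,
$$\begin{gathered}\|V_\emptyset\|\le K_3\chi,\qquad\|V_\emptyset\|_F\le2\sqrt{rn}+K_3\chi,\\ \|V_{\Theta w}-\Theta V_w\|_F\le K_3\chi\quad(\Theta w\in\mathcal W),\qquad\Big\|\sum_wa_wV_w\Big\|_F\ge\frac\lambda2\sqrt{rn}-K_3\chi .\end{gathered}\tag{8}$$

A *configuration* is a $\delta/2$-typical labelling together with grid-valued matrices $(V_w)$ satisfying (8). The set of configurations does not depend on $W$, and its size is at most exponential in $n$. If it is empty we are done. Otherwise let $\psi(x)=x^2/(1+x^2/h^2)$, with $h$ chosen below, and give each configuration the energy
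$$\mathcal E(W)=\sum_{w:\,Ww\in\mathcal W}\ \sum_{i,j}\psi\big((WV_w-V_{Ww})_{ij}\big).$$
Since $\psi(x)\le x^2$, a solution of (5) gives a configuration with $\mathcal E(W)\le K_4\chi^2$, where $K_4=O(1)$.

**Step 3: The Gaussian minimum is large.** Suppose that (7) holds, that $\|W'\|\le3$, and that some configuration has $\mathcal E(W')\le2K_4\chi^2$. Let $I$ be the set of rows in which every residual has magnitude at most $h$.

Since $\psi(x)\ge\min(x^2,h^2)/2$, we have $|I^c|\le4K_4\chi^2/h^2$. Choose the constant $h$ so large that $|I^c|\le\delta n/2$ and $|I^c|(K_2+1)^2\le\varepsilon n$. The labelling of $I$ is then $\delta$-typical, and the deleted rows of each $V_w$ have Frobenius norm at most $\chi$.

The restrictions $V_w^I$ therefore satisfy $\|W'_IV^I_w-V^I_{Ww}\|_F=O(\chi)$. Induction on the length of a word, using (8), gives
$$\Big\|\sum_wa_wV_w^I-T'_IV^I_\emptyset\Big\|_F=O(\chi).$$
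By (7) and (8),
$$\frac\lambda2\sqrt{rn}\le\frac\lambda8\|V_\emptyset\|_F+O(1)\|V_\emptyset\|+O(\chi)\le\Big(\frac\lambda4+O(\sqrt\varepsilon)\Big)\sqrt{rn}.$$
This is false for small $\varepsilon$. Fix such an $\varepsilon$. Then $\min\mathcal E(W')>2K_4\chi^2$ w.h.p.

**Step 4: Universality.** Let $\Phi=-b^{-1}\log\sum e^{-b\mathcal E}$, where the sum is over configurations. For a large constant $b$, we have $|\Phi-\min\mathcal E|\le K_4\chi^2/4$.

One off-diagonal entry of $W$ affects a bounded number of residuals. The grid is bounded, and so are the first three derivatives of $\psi$. Hence the first three derivatives of $\Phi$ in that entry are bounded uniformly in $n$ and $W$. For a fixed smooth step function $f$, the third derivative of $f(\Phi/n)$ is then at most a constant times $1/n$.

The first two moments of $W_{ij}$ and $W'_{ij}$ agree. Replacing the entries one at a time gives
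$$|\mathbb Ef(\Phi(W)/n)-\mathbb Ef(\Phi(W')/n)|\le\frac{\rm const}n\sum_{i<j}\mathbb E\big(|W_{ij}|^3+|W'_{ij}|^3\big)\le\frac{\rm const}{\sqrt{np}}\to0 .$$
Let $f$ rise from $0$ to $1$ between $\frac54K_4\varepsilon r$ and $\frac74K_4\varepsilon r$. We conclude that $\min\mathcal E(W)>K_4\chi^2$ w.h.p. By Step 2, (5) then has no solution. ∎

## D Proof of Theorem 2

**Step 1: The correlation matrix.** Fix $\bar\nu>\nu$ with $J\bar\nu<1$. Put $\rho=n^{-1/2+a}$ and $Q_{ij}=R_{ij}^2\mathbf 1\{i\ne j\}$. We show that
$$\max_{i\ne j}|R_{ij}|\le\rho,\qquad\max_i\sum_jQ_{ij}\le\bar\nu,\qquad\|R\|\le\tau,\qquad\|Q\|_F^2\le\tau \tag{9}$$
with limiting probability arbitrarily close to one, for a large constant $\tau$.

The entrywise local semicircle law [32, Theorem 2.8], integrated around the spectrum, gives for each fixed $k$ that w.h.p.
$$\max_{i,j}\Big|(W^k)_{ij}-\delta_{ij}\int x^k\,d\mathrm{sc}\Big|\le n^{o(1)}(np)^{-1/2}.$$
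Taking $k=2M$ and $k=4M$ gives the first two bounds. The third was shown in Appendix A.

For the fourth, expand $\mathbb E(W^{2M})_{ij}^4$ over four walks from $i$ to $j\ne i$. Every edge must be used at least twice. A shape with $v$ vertices and $e\le4M$ distinct edges contributes $O(n^{v-2-e}(np)^{e-4M})$. If it contains a cycle, then $v\le e$, and this is $O(n^{-2})$. If it is a tree, the path from $i$ to $j$ has even length, and each of its edges is used at least four times. Then $e\le4M-2$, and the contribution is $O(n^{-1}(np)^{-2})=O(n^{-2})$. Markov's inequality completes the proof of (9). From now on $R$ is fixed and satisfies (9).

**Step 2: Reduction to Gaussian moments.** Let $\beta,\beta'$ be independent draws from the prior. The size of their common support has $j$th factorial moment at most $(s^2/d)^j$. Expand $\langle\beta,\beta'\rangle^m$ and group equal indices. Only partitions into even blocks survive, so for $m\le L$,
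$$0\le\mathbb E\langle\beta,\beta'\rangle^m\le m^ms^{-m}\max(1,s^2/d)^{m/2}=(m^2/\kappa)^{m/2}\le\omega^m,\qquad\omega=n^{-1/2}. \tag{10}$$

Let $\phi_1,\dots,\phi_{C-1}$ be an orthonormal basis of the centered functions in $L^2(\mu)$, and put $f_c(z)=\mathbb E[\phi_c(Y)\mid z]$. For $I\subseteq[n]$ and $\mathbf c\in[C-1]^I$, let $F_{I,\mathbf c}(g)=\prod_{i\in I}f_{c_i}((Bg)_i)$. Products of the $\phi_{c_i}(Y_i)$ with Hermite polynomials in $X$ form an orthonormal basis under $\mathbb Q$.

If $F^{(m)}$ is the degree-$m$ Hermite component of $F$, then
$$\mathbb E_XF^{(m)}(X\beta)F^{(m)}(X\beta')=\langle\beta,\beta'\rangle^m\|F^{(m)}\|^2 .$$
Parseval's identity and (10) give
$$\mathrm{Adv}_L^2\le\sum_{|I|\le L}\sum_{\mathbf c}\sum_{m\ge0}\omega^m\|F_{I,\mathbf c}^{(m)}\|^2=\sum_{|I|\le L}\sum_{\mathbf c}\mathbb E\,F_{I,\mathbf c}(g)F_{I,\mathbf c}(g'), \tag{11}$$
where $g,g'$ are standard normal vectors with cross-covariance $\omega I_n$.

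**Step 3: Diagrams.** Let $x_1,\dots,x_k$ be jointly Gaussian standard variables whose correlations satisfy $|\gamma_{uw}|<1/(k-1)$. For bounded functions $F_u$, the diagram formula [33, Section 3] is the absolutely convergent expansion
$$\mathbb E\prod_uF_u(x_u)=\sum_{(e_{uw})}\ \prod_{u<w}\frac{\gamma_{uw}^{e_{uw}}}{e_{uw}!}\ \prod_u\mathbb E[F_u(z)\mathrm{He}_{\deg u}(z)].$$
The sum is over loopless multigraphs, and the $\mathrm{He}_k$ are the monic Hermite polynomials.

Apply it to (11), writing the sum over sets of size $v$ as $1/v!$ times a sum over distinct indices $i_1,\dots,i_v$. A diagram has $v$ *sites*. Each site has two vertices, one in the layer of $g$ and one in the layer of $g'$. There are three kinds of edge:

- a *rung* joins the two vertices of a site and has weight $\omega\le\rho$;
- a *level* edge joins two sites within a layer and has weight $R_{ij}$;
- an *oblique* edge joins two sites across layers and has weight $\omega R_{ij}$.

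After summing over $\mathbf c$, a site whose vertices have degrees $k,l$ carries the factor
$$\zeta_{kl}=\operatorname{Cov}\big(\mathbb E[\mathrm{He}_k(z)\mid Y],\ \mathbb E[\mathrm{He}_l(z)\mid Y]\big).$$
We have $\zeta_{22}=J$ and $|\zeta_{kl}|\le\sqrt{k!\,l!}$. Since $\mathbb E[z\mid Y]=0$, the factor vanishes when $\min(k,l)\le1$. So every vertex has degree at least two, and every site has degree at least four. Below, components and adjacency refer to sites, and the *multiplicity* of a pair of sites is the number of edges between them.

**Step 4: Structure of a component.** Call a site *heavy* if its degree exceeds four or it meets an oblique edge. Any other site is of one of three types:

- *regular*, if it has two neighbours, each of multiplicity two;
- *odd*, if it has a neighbour of multiplicity one;
- *terminal* otherwise. It then has two rungs, or one rung and a neighbour of multiplicity two, or a neighbour of multiplicity four.

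Call a component *basic* if it has no heavy or odd site. A basic component is a doubled cycle on $k\ge2$ sites, or a doubled path on $k\ge1$ sites with a rung at each end. Here the cycle with $k=2$ is a pair of multiplicity four, and the path with $k=1$ is a site with two rungs.

Now consider a component that is not basic. Its regular sites form maximal paths, which we call *chains*. Each end of a chain is attached by two edges to a nonregular site. Let $\sigma$ be the number of nonregular sites, $2e$ their total degree, and $b$ the number of odd sites. Put
$$x=e-2\sigma+\#\{\text{oblique edges}\}\ge0 .$$
There are at most $2x$ heavy sites, and their total degree is at most $10x$. Each terminal site is attached, directly or through a chain, to a heavy or odd site. So there are at most $5x+2b$ terminal sites, and $\sigma\le7x+3b$.

At least $(b-10x)/2$ edges of multiplicity one join two sites that are not heavy. Choose greedily among them an induced matching: the chosen edges are disjoint, and no edge joins two of them. Each choice excludes at most $32$ candidates. The size $m$ of the matching therefore satisfies $b\le10x+64m$, and
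$$e\le2\sigma+x\le400(x+m). \tag{12}$$

**Step 5: The sum over indices.** Fix a diagram, and fix the indices of all sites outside the chosen matchings. Let $\mathcal M$ be the set of matched sites. Colour each element of $[n]$ independently and uniformly by an element of $\mathcal M$. Then
$$\mathbf 1\{i_u,\ u\in\mathcal M,\text{ are distinct}\}=|\mathcal M|^{|\mathcal M|}\ \mathbb E\prod_{u\in\mathcal M}\mathbf 1\{i_u\text{ has colour }u\}.$$
Given the colouring, the sum over the matched indices factors over the matched edges, because the matching is induced.

Each factor has the form $y^\top Ry'$. The vectors $y,y'$ collect the other edge weights at the two sites, the colour indicators, and the requirement to avoid the fixed indices. We use
$$|y^\top Ry'|\le\tau n\|y\|_\infty\|y'\|_\infty .$$
Compared with the termwise bound, in which $\tau n$ would be $n^2\rho$, each matched edge gains a factor $\tau L^2/(n\rho)\le n^{-1/3}$. The $L^2$ pays for the colouring.

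Now take absolute values and drop the remaining distinctness constraints. The bound factors over components. A basic cycle on $k$ sites contributes at most
$$J^k\operatorname{tr}Q^k\le4\tau(J\bar\nu)^{k-2}.$$
A basic path on $k$ sites contributes at most
$$n\omega^2J^k\bar\nu^{k-1}\le2(J\bar\nu)^{k-1}.$$

In any other component, bound each edge meeting a nonregular site by $\rho$, or by $\rho^2$ if it is oblique. A chain with $k$ sites, including its four end edges and its site factors, contributes at most
$$\rho^4nJ^k\bar\nu^{k-1}\le\rho^2\cdot2n^{2a}(J\bar\nu)^{k-1}.$$
It accounts for two of the $e$ edges, so there are at most $e/2$ chains. The factors $\zeta$ at nonregular sites, divided by the edge factorials, are at most $(2L)^e$ in total, because $(\deg u)!/\prod_we_{uw}!\le(2L)^{\deg u}$. The component thus contributes at most
$$(2L)^e\,n^\sigma\rho^{2\sigma+x}\,n^{-m/3}\prod_{\rm chains}2n^{2a}(J\bar\nu)^{k-1}.$$
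Here $n^\sigma\rho^{2\sigma}\le n^{ae}$ and $\rho\le n^{-1/3}$. By (12), the total power of $n$ is at most $2ae-e/1200\le-e/2000$. So the contribution is at most
$$(2L)^en^{-e/2000}\prod_{\rm chains}2(J\bar\nu)^{k-1}. \tag{13}$$

**Step 6: The sum over diagrams.** By the exponential formula, (11) is at most the exponential of the sum of these bounds over isomorphism classes of connected diagrams.

Along a chain, the layers of one doubled edge determine those of the next. Hence there are at most two classes of basic cycles of each length, and one class of basic paths. Their total is at most $(8\tau+2)/(1-J\bar\nu)$.

Any other component is determined by $\sigma\le L$, its edges between nonregular sites, the four attachment vertices of each chain, and the chain lengths. Apart from the lengths, there are at most $L(e+1)(2L)^{2e}\le(2L)^{3e}$ choices. Summing (13) gives at most
$$\sum_{e\ge1}\Big(\frac{2(2L)^4\,n^{-1/2000}}{1-J\bar\nu}\Big)^e=o(1),$$
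since $L\le n^a$. Therefore $\mathrm{Adv}_L^2\le\exp\{(8\tau+2)/(1-J\bar\nu)+o(1)\}$ on the event (9). ∎

## E Proof of Propositions 3 and 4

### E.1 Proof of Proposition 3

Put $F=B^\top\Theta B$. Then $\operatorname{tr}F=\operatorname{tr}\Theta$, and $\|F\|\le K$ w.h.p. With $X=g\beta^\top+G\Pi$ as in Appendix B,
$$\Gamma=\Lambda\beta\beta^\top+E,\qquad E=\beta g^\top FG\Pi+\Pi G^\top Fg\beta^\top+\Pi\big(G^\top FG-\operatorname{tr}(F)I\big)\Pi .$$
By Appendix C.1, $\Lambda=\sum_i\theta(Y_i)((Bg)_i^2-1)=(J+o_P(1))n$.

Condition on $(A,g,Y)$, with $\|g\|^2\le2n$. For fixed unit vectors $u,u'$ and $1\le x\le n$, the Gaussian tail bound and the Hanson–Wright inequality give
$$|u^\top Eu'|\le K\sqrt{nx} \tag{14}$$
with probability at least $1-e^{-x}$. Whenever the value of $x$ used below exceeds $n$, the claimed bound is trivial.

For (i), a net of the sphere gives $\|E\|\le K\sqrt{nd}$. A union bound over entries gives $\max_{j,k}|E_{jk}|\le K\sqrt{n\log d}$. By the latter, keeping the $s^2$ entries of $\Gamma$ of largest magnitude gives a matrix within $Ks\sqrt{n\log d}$ of $\Lambda\beta\beta^\top$ in Frobenius norm. Take the leading left singular vector of $\Gamma$ or of this matrix, whichever has the better bound, and apply Wedin's theorem.

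For (ii), apply (14) with $u'=v$ and with $u$ ranging over a net of the $2s$-sparse unit vectors. This gives
$$\big\|[\Gamma v]_s-\Lambda\langle\beta,v\rangle\beta\big\|\le K\sqrt{ns\log(ed/s)} .$$
Since $|\Lambda\langle\beta,v\rangle|\ge Jn\sqrt\alpha/2$ w.h.p., normalizing proves the claim. ∎

### E.2 Proof of Proposition 4

Condition on $A$, with $\|R\|\le10^M$. Let $q_Y$ be the posterior density of $g$ given $Y$, relative to $N(0,I_n)$. The likelihood ratio is $\mathbb E_\beta\,q_Y(X\beta)$. Let $g,g'$ be independent draws from this posterior. The argument for (11), followed by Mehler's formula, gives
$$(\mathrm{Adv}'_L)^2\le\mathbb E\sum_m\omega^m\|q_Y^{(m)}\|^2\le(1-\omega^2)^{-n/2}\ \mathbb E\exp\Big(\frac{\omega\langle g,g'\rangle}{1-\omega^2}\Big).$$
The posterior is symmetric, and its negative log-density has Hessian at least $I-\frac12\,10^{-M}B^\top B\succeq I/2$. Strong log-concavity gives $\mathbb E[e^{\langle u,g'\rangle}\mid Y]\le e^{\|u\|^2}$ for every $u$. The marginal law of $g$ is standard normal, and $\omega^2=1/n$. Hence
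$$(\mathrm{Adv}'_L)^2\le(1-\omega^2)^{-n/2}\Big(1-\frac{2\omega^2}{(1-\omega^2)^2}\Big)^{-n/2}=O(1).\qquad∎$$
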